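\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{bound}{Bound}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On the exact gap in the weighted binary inequality\\ for Marton's inner bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum-rate of Marton's inner bound for a binary input broadcast channel can be evaluated using the inequality $I(U;Y)+I(V;Z)-I(U;V)\le\max\{I(X;Y),I(X;Z)\}$. Gohari, Nair and Anantharam considered the version in which receiver $Y$ has weight $\alpha>1$. They established it for the binary skew-symmetric channel with crossover probability $\frac12$, and reported another channel on which it fails by $0.0067$ bits. We determine, for every $\alpha$, the largest possible failure over all binary input channels and all input distributions. It is attained when one receiver is noiseless and the other sees a Z-channel. It is positive for every $\alpha>1$ and has a finite limit as $\alpha\to\infty$, numerically $0.1298$ bits. For a uniform input we also find the largest left hand side for prescribed $I(X;Y)$ and $I(X;Z)$, and deduce that the weighted inequality holds for all $\alpha\ge1$ up to the sharp factor $1.129\ldots$. Finally, we show that the weighted inequality fails for the skew-symmetric channel with crossover probability $\frac1{10}$.
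\end{abstract}

\section{Introduction}

In a two receiver discrete memoryless broadcast channel \cite{cov72}, a sender with input $X$ transmits independent messages to receivers with outputs $Y$ and $Z$. All alphabets are finite, and our notation follows \cite{elk12}. The standard achievable region for private messages is due to Marton \cite{mar79}.

\begin{bound}\label{bd:marton}
(Marton) A rate pair $(R_1,R_2)$ is achievable if, for some $(U,V,W)\to X\to(Y,Z)$,
\begin{align*}
R_1&<I(U,W;Y),\qquad R_2<I(V,W;Z),\\
R_1+R_2&<\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).
\end{align*}
\end{bound}

Huang, Liu and Liu \cite{hll26} recently showed that this region can be strictly smaller than the capacity region. They leave the binary input case open. For binary inputs the sum-rate of Bound \ref{bd:marton} is easy to evaluate, thanks to an information inequality. This paper determines how far that inequality is from being true when the receivers are weighted unequally.

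\subsection{The binary inequality and its weighted form}

The following result was first proved for the binary skew-symmetric channel (BSSC) \cite{jon09}, and then in general.

\begin{theorem}\cite{gjnw13}\label{th:bin}
If $(U,V)\to X\to(Y,Z)$ and $X$ is binary, then
\begin{equation}\label{eq:bin}
I(U;Y)+I(V;Z)-I(U;V)\le\max\{I(X;Y),I(X;Z)\}.
\end{equation}
\end{theorem}

To study the whole region, Gohari, Nair and Anantharam \cite{gna12} introduced, for $\alpha\ge1$,
$$T_\alpha(X):=\max_{p(u,v|x)}\ \alpha I(U;Y)+I(V;Z)-I(U;V),$$
and examined the natural extension of \eqref{eq:bin},
\begin{equation}\label{eq:w}
T_\alpha(X)\le\max\{\alpha I(X;Y),I(X;Z)\}.
\end{equation}
At a fixed input distribution, the left hand side is the supremum of $\alpha R_1+R_2$ for binning alone, i.e.\ for Bound \ref{bd:marton} with $W$ constant. The right hand side is the same quantity for time division.

They established \eqref{eq:w} for the BSSC with crossover probability $\frac12$. They also reported a counterexample, found by Geng, with $\alpha\approx3.43$ and a gap of $0.0067$ bits. The bound $|\mathcal U|+|\mathcal V|\le|\mathcal X|+1$ of \cite{agn19} later showed that \eqref{eq:w} holds at the input distributions needed to evaluate Bound \ref{bd:marton}. These results do not say whether \eqref{eq:w} holds for all $\alpha$ close to $1$, nor how large its failure can be. We therefore study
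$$G(\alpha):=\sup\Big(T_\alpha(X)-\max\{\alpha I(X;Y),I(X;Z)\}\Big),$$
where the supremum is over all binary input broadcast channels and all input distributions.

\subsection{Main results}

Logarithms are natural, $\bar x=1-x$, and $h$ is the binary entropy function. For $0\le y\le a\le1$ put
\begin{equation}\label{eq:J}
J(a,y):=h(y)-a\,h(y/a)=\int_a^1\log\frac{1}{1-y/u}\,du,
\end{equation}
with $J(0,0)=0$. This is the mutual information between the indicators of two nested events of probabilities $a$ and $y$.

\begin{definition}
The \emph{nested triple} $(a,p,y)$ consists of $\{0,1\}$-valued random variables $U\ge X\ge Y$ with means $a\ge p\ge y$.
\end{definition}

A nested triple is a Markov chain $U\to X\to Y$, and the channels from $X$ to $U$ and to $Y$ are Z-channels of opposite orientations. It has $I(U;X)=J(a,p)$, $I(X;Y)=J(p,y)$ and $I(U;Y)=J(a,y)$.

\begin{theorem}\label{th:gap}
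For every $\alpha\ge1$,
\begin{equation}\label{eq:gap}
G(\alpha)=\max\big\{\alpha J(a,y)-J(a,p)\ :\ 0\le y\le p\le a\le1,\ \ \alpha J(p,y)\le h(p)\big\}.
\end{equation}
The supremum defining $G(\alpha)$ is attained with $Z=V=X$ and $(U,X,Y)$ a nested triple.
\end{theorem}

\begin{corollary}\label{co:gap}
The following hold.
\begin{enumerate}
\item For every $\alpha>1$ and every nonconstant binary $X$, some physically degraded channel violates \eqref{eq:w}.
\item As $\alpha\downarrow1$, $G(\alpha)=(1-o(1))(\alpha-1)\log2$.
\item $G$ is nondecreasing, and its limit is the finite constant
\begin{equation}\label{eq:ginf}
G(\infty)=\sup_{0<p\le a<1}\Big[h(p)\frac{\log a}{\log p}-J(a,p)\Big].
\end{equation}
\end{enumerate}
\end{corollary}

Thus the weight in Theorem \ref{th:bin} cannot be raised at all, yet \eqref{eq:w} holds for all weights once the constant $G(\infty)$ is added to its right hand side.

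\begin{remark}
Numerical evaluation of \eqref{eq:ginf} gives $G(\infty)\approx0.1298$ bits, near $p=0.465$, $a=0.597$. At the weight used in \cite{gna12}, the nested triple $(0.62,0.5,0.237)$ already gives a gap of $0.108$ bits, sixteen times the one reported there.
\end{remark}

For a uniform input we can prescribe the quality of both receivers.

\begin{theorem}\label{th:unif}
Let $X$ be uniform on $\{0,1\}$ and $\alpha\ge1$. Define $y,z\in[0,\frac12]$ by $I(X;Y)=J(\frac12,y)$ and $I(X;Z)=J(\frac12,z)$. Then
\begin{equation}\label{eq:unif}
T_\alpha(X)\le I(X;Z)+\max_{1/2\le a\le1}\big[\alpha J(a,y)-J(a,z)\big],
\end{equation}
with equality when both receivers see Z-channels of the same orientation.
\end{theorem}

\begin{corollary}\label{co:unif}
Let $t=0.7968\ldots$ be the root in $(0,1)$ of $\log\frac1{1-t}=2t$. For uniform binary $X$ and all $\alpha\ge1$,
$$T_\alpha(X)\le\kappa\,\max\{\alpha I(X;Y),I(X;Z)\},\qquad\kappa=1+\frac{1-t+\frac12\log t}{\log2}=1.129\ldots,$$
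and no smaller constant works for all channels and weights.
\end{corollary}

Appendix A shows that the BSSC inequality of \cite{gna12} fails at crossover probability $\frac1{10}$. Appendix B shows that Z-channels need not be extremal at a fixed nonuniform input. So the freedom to vary the input distribution is essential in Theorem \ref{th:gap}.

\subsection{Approach and related work}

The proofs in \cite{gjnw13,gna12} show that the mapping $X=U\wedge V$ cannot be a local maximum. For $\alpha>1$ it can be optimal, so we bound its value instead, using the extremal property of Z-channels found by Witsenhausen and Wyner \cite{ww75}. This reduces everything to maximizing $\alpha I(U;Y)-I(U;X)$ over \emph{both} channels of a chain $U\to X\to Y$, under a constraint on $I(X;Y)$.

This is a form of the double-sided information bottleneck. For uniform $X$, the optimality of Z-channels was conjectured by Dikshtein, Ordentlich and Shamai \cite{dos22} and proved for binary $U,Y$ by Pichler \cite{pic26}. Part (B) of Theorem \ref{th:nested} below is a Lagrangian version of that statement, and we do not claim it as new. It comes out of our proof of part (A), which treats the nonuniform inputs needed for Theorem \ref{th:gap}. Describing optimal channels by double tangents goes back to \cite{ww75,agkn13}. Lemma \ref{le:center} is a strict form of a step in Guo's proof of a different inequality for binary pairs \cite[Lemma C.2]{guo26}.

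\section{Reduction to a chain of three variables}

Throughout, $p=\P(X=1)$. We assume $0<p<1$, since otherwise both sides of \eqref{eq:w} vanish. By \eqref{eq:J}, $J(p,y)$ increases from $0$ to $h(p)$ as $y$ runs over $[0,p]$, and $J(a,p)$ decreases from $h(p)$ to $0$ as $a$ runs over $[p,1]$.

\subsection{Two facts about Z-channels}

\begin{lemma}\label{le:ratio}
For $0<\theta<1$, the function $\log(1-\theta t)/\log(1-t)$ is strictly decreasing on $(0,1)$. For $0<y<z<1$, the function $a\mapsto J(a,y)/J(a,z)$ is strictly increasing on $[z,1)$ and tends to $\log\bar y/\log\bar z$ as $a\to1$. For $0<y\le p\le a$,
\begin{equation}\label{eq:sand}
\frac{J(a,p)}{h(p)}\le\frac{J(a,y)}{J(p,y)}\le\frac{\log a}{\log p}.
\end{equation}
The middle term tends to the last as $y\to0$, and the first inequality is strict if $y<p<a<1$.
\end{lemma}

\begin{proof}
Both logarithms vanish at $t=0$, and the ratio $\theta(1-t)/(1-\theta t)$ of their derivatives is strictly decreasing. This gives the first statement. Taking $t=z/u$ and $\theta=y/z$, we see that the ratio of the integrands of $J(a,y)$ and $J(a,z)$ in \eqref{eq:J} is strictly increasing in $u$. This gives the second. Equivalently, for $p<a<1$ the ratio $J(a,y)/J(p,y)$ is strictly decreasing in $y$. Since $J(a,y)\sim y\log(1/a)$ as $y\to0$, the remaining statements follow.
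\end{proof}

The next lemma is essentially the Z-channel case of \cite{ww75}. We include its short proof.

\begin{lemma}\label{le:ww}
Let $U\to X\to Y$ and $0\le y\le p\le a\le1$. Then $I(U;Y)\le J(a,y)$ under either of the following conditions:
\begin{enumerate}
\item $U\ge X$ is $\{0,1\}$-valued with mean $a$, and $I(X;Y)\le J(p,y)$;
\item $Y\le X$ is $\{0,1\}$-valued with mean $y$, and $I(U;X)\le J(a,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The second case follows from the first by complementing the binary variables and exchanging $U$ and $Y$. In the first case we may assume $0<y<p<a<1$, the other values being trivial. Put $\theta=\bar a/\bar p$ and $\tau=\P(X=0|Y)$, so that $\P(U=0|Y)=\theta\tau$. Let
$$\tau_0=\frac{\bar p}{\bar y},\qquad\lambda=\frac{\log(1-\theta\tau_0)}{\log(1-\tau_0)}>0,\qquad\varphi(t)=h(\theta t)-\lambda h(t).$$
The derivative of $\varphi(t)/t$ is $[\log(1-\theta t)-\lambda\log(1-t)]/t^2$. By Lemma \ref{le:ratio} it is negative before $\tau_0$ and positive after. Hence $\varphi(t)\ge t\varphi(\tau_0)/\tau_0$ on $[0,1]$, with equality at $0$ and $\tau_0$, and so
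$$H(U|Y)-\lambda H(X|Y)=\E\varphi(\tau)\ge\bar p\,\varphi(\tau_0)/\tau_0 .$$
For the nested triple $(a,p,y)$ we have $\tau\in\{0,\tau_0\}$, so equality holds for it. Therefore $I(U;Y)-\lambda I(X;Y)\le J(a,y)-\lambda J(p,y)$.
\end{proof}

\subsection{The XOR and AND cases}

We first check that the perturbation argument of \cite{goa12} applies with weights.

\begin{lemma}\label{le:card}
For $\alpha\ge1$ and binary $X$, the maximum defining $T_\alpha(X)$ is attained with $U,V\in\{0,1\}$ and $X=f(U,V)$.
\end{lemma}

\begin{proof}
Write $X$ as a function of $(U,V,N)$, with $N$ finite and independent of $(U,V)$. Replacing $U$ by $(U,N)$ does not decrease the objective, so we may assume $X=f(U,V)$. Up to the constant $\alpha H(Y)+H(Z)$, the objective equals each of
\begin{align*}
&-\alpha H(Y|U)+H(V|U)-H(V,Z),\\
&-H(Z|V)+H(U|V)-H(U,Y)-(\alpha-1)H(Y|U).
\end{align*}
If $U$ takes at least three values, choose $L(U)\ne0$ with $\E[L|X]=0$ and multiply the joint law by $1+\varepsilon L(U)$. This preserves the law of $X$ and the relation $X=f(U,V)$. The first expression is convex in $\varepsilon$, as its first two terms are affine. So at one end of the admissible interval of $\varepsilon$ the objective is no smaller, and $U$ has lost a value. The same argument works for $V$ with the second expression, since $H(Y|U)$ is concave in the joint law and $\alpha\ge1$. Repeating these steps makes $U$ and $V$ binary, and compactness gives the maximum.
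\end{proof}

\begin{claim}\label{cl:cases}
Let $\alpha\ge1$ and let $X$ be binary. At least one of the following holds.
\begin{enumerate}
\item[(i)] $T_\alpha(X)\le\max\{\alpha I(X;Y),I(X;Z)\}$.
\item[(ii)] $T_\alpha(X)=I(X;Z)+\alpha I(U;Y)-I(U;X)$ for some $U\to X\to Y$.
\item[(iii)] After possibly complementing $X$, there is $a\in[p,1]$ with $T_\alpha(X)\le I(X;Z)+\alpha J(a,y)-J(a,z)$, where $y,z\in[0,p]$ are defined by $J(p,y)=I(X;Y)$ and $J(p,z)=I(X;Z)$.
\end{enumerate}
\end{claim}

\begin{proof}
Take a maximizer as in Lemma \ref{le:card}. Up to complementing variables, $X$ is one of $U$, $V$, $U\oplus V$, $U\wedge V$. If $X=U$, then $I(V;Z)\le I(V;X)=I(U;V)$, and (i) holds. If $X=V$, then (ii) holds.

If $X=U\oplus V$, then by \cite[Theorem 3]{gna12} there are $c_1,c_2\ge0$ with $c_1+c_2\le1$, $I(U;Y)\le c_1I(X;Y)$ and $I(V;Z)\le c_2I(X;Z)$. So (i) holds.

Suppose $X=U\wedge V$, and let $a=\P(U=1)$. Let $Z'\le X$ be the output, with mean $z$, of a Z-channel with input $X$. Since $U\ge X$ and $V\ge X$, Lemma \ref{le:ww} gives $I(U;Y)\le J(a,y)$ and $I(V;Z)\le I(V;Z')$. Moreover
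$$I(V;Z')-I(U;V)\le I(V;Z'|U)\le I(X;Z'|U)=J(p,z)-J(a,z).$$
This is (iii).
\end{proof}

\subsection{Making one receiver noiseless}

\begin{claim}\label{cl:K}
For $\alpha\ge1$ we have $G(\alpha)=K(\alpha)$, where
$$K(\alpha):=\sup\big\{\alpha I(U;Y)-I(U;X)\ :\ U\to X\to Y,\ X\text{ binary},\ \alpha I(X;Y)\le H(X)\big\}.$$
\end{claim}

\begin{proof}
Given a chain feasible for $K(\alpha)$, take $Z=V=X$. The right hand side of \eqref{eq:w} is $H(X)$, and the left hand side is at least $H(X)+\alpha I(U;Y)-I(U;X)$. Hence $G(\alpha)\ge K(\alpha)\ge0$.

Conversely, take any channel and input distribution. If $\alpha I(X;Y)>I(X;Z)$, erase $Y$ with probability $1-\theta$, where $\theta\alpha I(X;Y)=I(X;Z)$. The right hand side of \eqref{eq:w} drops by $(1-\theta)\alpha I(X;Y)$, and the left hand side drops by at most this much. So we may assume $\alpha I(X;Y)\le I(X;Z)$, and we must show $T_\alpha(X)-I(X;Z)\le K(\alpha)$.

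This is immediate in cases (i) and (ii) of Claim \ref{cl:cases}. In case (iii) we have $\alpha J(p,y)\le J(p,z)$, so $y\le z$. If $y=0$ or $y=z$, then $\alpha J(a,y)-J(a,z)\le0$. Otherwise Lemma \ref{le:ratio} gives
$$\frac{J(z,y)}{h(z)}=\frac{J(z,y)}{J(z,z)}\le\frac{J(p,y)}{J(p,z)}\le\frac1\alpha .$$
So the nested triple $(a,z,y)$ is feasible for $K(\alpha)$, and its value is $\alpha J(a,y)-J(a,z)$.
\end{proof}

\section{Necessary conditions on the extremal distributions}

This section proves the following theorem.

\begin{theorem}\label{th:nested}
Let $0<\mu<1$. Consider maximizing $I(U;Y)-\mu I(U;X)$ over chains $U\to X\to Y$ with $X$ binary, under either of the following constraints:
\begin{enumerate}
\item[(A)] $p$ is arbitrary and $I(X;Y)\le\mu h(p)$;
\item[(B)] $p=\frac12$ and $I(X;Y)\le R$, for a given $R\ge0$.
\end{enumerate}
In both problems the maximum is attained by a nested triple.
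\end{theorem}

For fixed $(X,Y)$ the optimization over $U$ is an upper concave envelope in one variable, so $U$ may be taken binary. The Fenchel--Carath\'eodory theorem then allows $Y$ to be ternary. Hence a maximizer exists, and we fix one with $U$ binary. We may assume that the maximum is positive, since a nested triple with $a=1$ and $y=0$ has value $0$. Then $0<p<1$, and neither $U$ nor $Y$ is independent of $X$.

If the channel from $X$ to $U$ has a zero entry, relabel so that $U\ge X$. By Lemma \ref{le:ww}, replacing $Y$ by a nested output with the same $I(X;Y)$ does not decrease the objective, and we are done. So assume that this channel has positive entries. We will show that $Y$ is binary, and that the channel from $X$ to $Y$ must have a zero entry. Relabelling so that $Y\le X$ and applying the second case of Lemma \ref{le:ww} then completes the proof.

\subsection{First derivative conditions}

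Let $S(\xi)=1/(1+e^{-\xi})$ and $p=S(\ell)$. Write the two values of the log-likelihood ratio $\log\frac{\P(U=u|X=1)}{\P(U=u|X=0)}$ as $m_U\pm d_U$, so that $|m_U|<d_U$. Let $I_U(s)$ be the mutual information across this channel when the input has mean $s=S(\xi)$. Let $\sigma=\sigma(s)$ be the mean of the output, and let $\delta=\sigma'(s)$. Then
\begin{equation}\label{eq:rho}
I_U''(s)=-\frac{\rho_U(\xi)}{s\bar s},\qquad\rho_U(\xi):=\frac{\delta^2s\bar s}{\sigma\bar\sigma}=\frac{\cosh d_U-\cosh m_U}{\cosh d_U+\cosh(\xi+m_U)}.
\end{equation}
To check the last equality, write the rows of the channel as $(\bar b,b)$ and $(\bar be^{m-d},be^{m+d})$. Then $\delta^2=2b\bar be^m(\cosh d-\cosh m)$ and $\sigma\bar\sigma/(s\bar s)=2b\bar be^m(\cosh d+\cosh(\xi+m))$. Thus $\rho_U$ is symmetric about $-m_U$ and strictly decreasing away from it.

Fix the law of $(U,X)$. By time sharing, $\max\{I(U;Y):I(X;Y)\le R'\}$ is a concave nondecreasing function of $R'$. Let $\nu\ge0$ be a supergradient at the constraint level. Our $Y$ then maximizes, without constraint,
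$$I(U;Y)-\nu I(X;Y)=\E\phi(t_Y)-\phi(p),\qquad\phi:=\nu h-I_U,\quad t_Y:=\P(X=1|Y),$$
and the constraint is active if $\nu>0$. Hence there is an affine function $\Lambda\ge\phi$ on $[0,1]$ that touches $\phi$ at every value of $t_Y$.

There are at most two contact points. Indeed, $\phi''=(\rho_U-\nu)/(s\bar s)$ is positive somewhere between any two contact points, and is nonpositive at an interior contact point. Three contact points would contradict the fact that $\{\rho_U>\nu\}$ is an interval. After merging outputs with equal posteriors, $Y$ is therefore binary, with posteriors $t_0<p<t_1$.

From now on \emph{assume that the channel from $X$ to $Y$ also has positive entries}. We derive a contradiction. Define $m_Y,d_Y,\rho_Y$ as for $U$. The posteriors $t_0,t_1$ have log-odds $\ell+m_Y\mp d_Y$, and $\Lambda$ is tangent to $\phi$ at both. So $\int_{t_0}^{t_1}\phi''\,ds=\int_{t_0}^{t_1}s\phi''\,ds=0$. Since $ds=s\bar s\,d\xi$, this reads
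\begin{equation}\label{eq:Y}
\int_{\ell+m_Y-d_Y}^{\ell+m_Y+d_Y}(\rho_U(\xi)-\nu)\,g(\xi)\,d\xi=0\qquad\text{for }g=1\text{ and }g=S.
\end{equation}
For fixed $(X,Y)$, the variable $U$ maximizes $I(U;Y)-\mu I(U;X)$. The same argument gives
\begin{equation}\label{eq:U}
\int_{\ell+m_U-d_U}^{\ell+m_U+d_U}(\rho_Y(\xi)-\mu)\,g(\xi)\,d\xi=0\qquad\text{for }g=1\text{ and }g=S.
\end{equation}

By \eqref{eq:Y}, $\nu>0$, so the constraint is active. Moving $t_1$ alone changes $I(X;Y)$ at a nonzero rate, by strict concavity of $h$, and leaves $I(U;Y)-\nu I(X;Y)$ stationary. Thus the constraint is regular and $\nu$ is its Lagrange multiplier. The usual first and second order conditions therefore apply to
$$\mathcal L:=I(U;Y)-\mu I(U;X)-\nu\big(I(X;Y)-R\big),$$
where $R$ stands for $\mu h(p)$ in problem (A).

\begin{lemma}\label{le:center}
Let $e$ be continuous, even, and strictly decreasing on $[0,\infty)$. Suppose that $d>0$ and
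$$\int_{c-d}^{c+d}e(u)\,du=\int_{c-d}^{c+d}e(u)S(u-m)\,du=0.$$
Then either $c=m=0$ or $cm<0$.
\end{lemma}

\begin{proof}
The hypotheses are invariant under $(c,m)\mapsto(-c,-m)$. So it suffices to show that $c\le0$ and $m\le0$ force $c=m=0$.

Since $e$ is orthogonal to a constant and to a strictly increasing function, it changes sign at least twice in the interval. Hence its zeros $\pm u_0$ lie inside the interval, and $e$ is positive between them and negative outside. The function $e\cdot(S-\frac12)$ is odd, so
$$\int_{c-d}^{c+d}e\cdot(S-\tfrac12)=\int_{c-d}^{-c-d}e\cdot(S-\tfrac12)\ge0,$$
with equality only if $c=0$.

Next, $S(u-m)=M(S(u))$ for $M(s)=e^{-m}s/(\bar s+e^{-m}s)$. The function $M$ is increasing and concave, and strictly concave if $m<0$. Let $L$ be its secant through the points $S(\pm u_0)$, with slope $k>0$. Then $e\cdot(M-L)(S)\ge0$ pointwise, and
$$0=\int e\cdot M(S)=\int e\cdot(M-L)(S)+k\int e\cdot(S-\tfrac12).$$
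Both terms on the right are nonnegative, so both vanish. This gives $m=0$ and $c=0$.
\end{proof}

Apply the lemma to \eqref{eq:Y} with $u=\xi+m_U$, and to \eqref{eq:U} with $u=\xi+m_Y$. In both applications $c=\ell+m_U+m_Y$. After complementing $X$ if necessary, we are left with two cases:
\begin{align}
&\ell=m_U=m_Y=0,\label{eq:sym}\\
&m_U>0,\quad m_Y>0,\quad\ell+m_U+m_Y<0.\label{eq:asym}
\end{align}

\subsection{The symmetric case}

Suppose \eqref{eq:sym} holds. Then $X$ is uniform and both channels are binary symmetric. Use the alphabet $\{-1,1\}$, and perturb the channels to
$$\E[U|X]=r_1X+u,\qquad\E[Y|X]=r_2X+v,\qquad0<r_1,r_2<1.$$
Put $r=r_1r_2$ and $\gamma=(\artanh r)/r$, and note that $D:=\frac1{1-r^2}-\gamma>0$. Expanding the entropy of $\P(U=i,Y=j)=\frac14\big(1+iu+jv+ij(r+uv)\big)$, we find that the changes in the mutual informations, to second order in $(u,v)$, are
$$I(U;Y):\ \frac{r^2(u^2+v^2)}{2(1-r^2)}-rD\,uv,\qquad I(U;X):\ \frac{r_1^2u^2}{2(1-r_1^2)},\qquad I(X;Y):\ \frac{r_2^2v^2}{2(1-r_2^2)}.$$
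There are no first order terms, so these perturbations are tangent to the constraint. The change in $\mathcal L$ is $-\frac12(Au^2+Bv^2+2rD\,uv)$, where
$$A=\frac{\mu r_1^2}{1-r_1^2}-\frac{r^2}{1-r^2},\qquad B=\frac{\nu r_2^2}{1-r_2^2}-\frac{r^2}{1-r^2}.$$
At a maximum we must therefore have
\begin{equation}\label{eq:psd}
A\ge0,\qquad B\ge0,\qquad AB\ge r^2D^2.
\end{equation}

Substitute $x=2S(\xi)-1$ in \eqref{eq:U} with $g=1$. This shows that $\mu$ is the average of
$$\rho_Y=1-\frac{1-r_2^2}{1-r_2^2x^2}$$
over $0\le x\le r_1$, with weight $1/(1-x^2)$. The function is strictly decreasing and the weight is strictly increasing. By Chebyshev's integral inequality, $\mu$ is less than the unweighted average, i.e.\ $\mu<1-(1-r_2^2)\gamma$. Substituting this, and arguing in the same way for $\nu$, we obtain
$$A<\frac{r_1^2(1-r_2^2)}{1-r_1^2}\,D,\qquad B<\frac{r_2^2(1-r_1^2)}{1-r_2^2}\,D.$$
The product of the two bounds is exactly $r^2D^2$. This contradicts \eqref{eq:psd}.

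\subsection{The asymmetric case}

Suppose \eqref{eq:asym} holds. Then $\ell<0$, which is impossible in problem (B). In problem (A) we vary $p$, holding $t_0$, $t_1$ and the channel from $X$ to $U$ fixed. Along this path $\E\phi(t_Y)=\Lambda(p)$, so
$$\mathcal L=\Lambda(p)-\phi(p)+\mu\big(\nu h(p)-I_U(p)\big)=\Lambda(p)-\bar\mu\,\phi(p).$$
Writing $\Lambda'$ for the slope of $\Lambda$, stationarity requires
\begin{equation}\label{eq:dp}
\mu\Lambda'+\bar\mu\big(\Lambda'-\phi'(p)\big)=0.
\end{equation}
We show that both terms are positive.

Since $m_U>0$, we have $\rho_U(\xi)>\rho_U(-\xi)$ for $\xi<0$. By \eqref{eq:rho}, the function $I_U(s)-I_U(\bar s)$ is strictly concave on $[0,\frac12]$. It vanishes at both ends, so it is positive inside. As $0<t_0<p<\frac12$,
$$\Lambda(\bar t_0)\ge\phi(\bar t_0)>\phi(t_0)=\Lambda(t_0),$$
and hence $\Lambda'>0$.

For the second term let $\xi_*=\ell+m_Y$, the midpoint of the interval in \eqref{eq:Y}. By \eqref{eq:asym},
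$$\xi_*-d_Y<\ell<\xi_*<-m_U .$$
The peak of $\rho_U$ thus lies to the right of $\xi_*$. So the average of $\rho_U$ over $[\xi_*-d_Y,\xi_*]$ is less than its average over $[\xi_*-d_Y,\xi_*+d_Y]$, which is $\nu$. Since $\rho_U$ is increasing on $[\xi_*-d_Y,\xi_*]$, its average over $[\xi_*-d_Y,\ell]$ is smaller still. Therefore
$$\Lambda'-\phi'(p)=\phi'(t_0)-\phi'(p)=\int_{\xi_*-d_Y}^{\ell}(\nu-\rho_U(\xi))\,d\xi>0.$$
This contradicts \eqref{eq:dp}, and completes the proof of Theorem \ref{th:nested}. \qed

\section{Evaluation of the gap}

\begin{proof}[Proof of Theorem \ref{th:gap}]
For $\alpha=1$, both $K(1)$ and the right hand side of \eqref{eq:gap} are $0$ by data processing. For $\alpha>1$, Theorem \ref{th:nested}(A) with $\mu=1/\alpha$ shows that $K(\alpha)$ is attained by a nested triple. Now apply Claim \ref{cl:K}, whose proof realizes this value with $Z=V=X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:gap}]
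For $\alpha>1$ and $0<p<1$, choose $y\in(0,p)$ with $\alpha J(p,y)=h(p)$. With $Z=V=X$ the channel is physically degraded, and the nested triple $(a,p,y)$ gives the gap
\begin{equation}\label{eq:ex}
\alpha J(a,y)-J(a,p)=h(p)\frac{J(a,y)}{J(p,y)}-J(a,p).
\end{equation}

1) By \eqref{eq:sand}, this is positive for every $a\in(p,1)$.

2) Data processing gives $K(\alpha)\le(\alpha-1)\log2$. For the lower bound take $p=\frac12$, fix $a>\frac12$, and put $\varepsilon=\frac12-y$. As $\alpha\downarrow1$,
$$(1-1/\alpha)\log2=\log2-J(\tfrac12,y)\sim\varepsilon\log(1/\varepsilon),$$
while $J(a,\frac12)-J(a,y)=O(\varepsilon)=o(\alpha-1)$. So \eqref{eq:ex} equals $(\alpha-1)\big(J(a,\frac12)-o(1)\big)$. Now let $a\downarrow\frac12$.

3) If $\alpha'>\alpha$, erasing $Y$ with probability $1-\alpha/\alpha'$ turns a chain feasible for $K(\alpha)$ into one feasible for $K(\alpha')$, with the same value. So $G$ is nondecreasing. By \eqref{eq:sand}, each value in \eqref{eq:gap} is at most the right hand side of \eqref{eq:ginf}, which is at most $\log2$. Conversely, for fixed $a$ and $p$ we have $y\to0$ as $\alpha\to\infty$, so \eqref{eq:ex} tends to the bracket in \eqref{eq:ginf}.
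\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unif}]
We use Claim \ref{cl:cases}. The choices $a=\frac12$ and $a=1$ in \eqref{eq:unif} give $\alpha I(X;Y)$ and $I(X;Z)$, which settles case (i). Case (iii) is \eqref{eq:unif} itself. In case (ii), Theorem \ref{th:nested}(B), or data processing if $\alpha=1$, provides $a\in[\frac12,1]$ with
$$\alpha I(U;Y)-I(U;X)\le\alpha J(a,y)-J(a,\tfrac12)\le\alpha J(a,y)-J(a,z).$$

For equality, let $Y\le X$ and $Z\le X$ have means $y$ and $z$, and fix $a>\frac12$. Given $Z=1$, put $U=V=1$. Given $Z=0$, let $U$ and $V$ be independent bits with means $(a-z)/\bar z$ and $(\frac12-z)/(a-z)$. Then $X=U\wedge V$ is uniform, $U$ has mean $a$, and $(U,V)\to X\to Z$. As $I(U;V|Z)=0$,
$$I(V;Z)-I(U;V)=I(V;Z|U)=I(X;Z|U)=I(X;Z)-J(a,z).$$
Also $I(U;Y)=J(a,y)$. The value at $a=\frac12$ is attained by $U=X$ and $V$ constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:unif}]
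By \eqref{eq:sand} with $p=\frac12$,
$$\alpha J(a,y)\le\alpha I(X;Y)\frac{\log(1/a)}{\log2},\qquad I(X;Z)-J(a,z)\le I(X;Z)\Big(1-\frac{J(a,\frac12)}{\log2}\Big).$$
With $t=1/(2a)\in[\frac12,1]$, the two coefficients on the right add up to
$$1+\frac{\log t+h(t)/(2t)}{\log2}.$$
The derivative of the numerator is $\big(2t+\log(1-t)\big)/(2t^2)$. So the maximum is at the stated root, where the sum equals $\kappa$. For sharpness, take $p=\frac12$ in \eqref{eq:ex} and let $\alpha\to\infty$.
\end{proof}

\section{Conclusion}

We have found the exact worst-case additive failure of the weighted binary inequality at every weight, and the sharp multiplicative constant for a uniform input. The extremal examples in both problems have one noiseless receiver and one Z-channel. Two questions remain open here. One is the sharp multiplicative constant over all input distributions. The other is the exact set of crossover probabilities for which the BSSC satisfies \eqref{eq:w}.

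\appendix

\subsection{A counterexample for the BSSC}

Let $Y\le X\le Z$ be $\{0,1\}$-valued, with $\P(Y=0|X=1)=\P(Z=1|X=0)=\frac1{10}$. Take $p=0.975$ and $\alpha=1.8$, so that $Y$ has mean $y=0.8775$. In nats,
$$I(X;Y)=J(0.975,0.8775)\approx0.05492,\qquad I(X;Z)=J(0.025,0.0225)\approx0.09949 .$$
Hence $\alpha I(X;Y)<I(X;Z)$, and the right hand side of \eqref{eq:w} is $I(X;Z)$. Taking $V=X$ and the nested triple $(a,p,y)$ gives
$$T_\alpha(X)\ge I(X;Z)+\alpha J(a,y)-J(a,p).$$
By Lemma \ref{le:ratio}, as $a\to1$,
$$\frac{\alpha J(a,y)}{J(a,p)}\to1.8\,\frac{\log0.1225}{\log0.025}>1.02 .$$
So \eqref{eq:w} fails for this channel.

\subsection{A counterexample for nonuniform inputs}

We show that at $p=10^{-3}$, Z-channels of either orientation do not always maximize $T_\alpha(X)$ for prescribed $I(X;Y)$ and $I(X;Z)$. Let $Z=X$. Since $I(V;X)-I(U;V)\le H(X|U)$, with equality for $V=X$,
$$T_\alpha(X)=H(X)+\max_U\big[\alpha I(U;Y)-I(U;X)\big].$$
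Thus $T_\alpha(X)>H(X)$ exactly when $\alpha\,c(Y)>1$, where $c(Y)=\sup_UI(U;Y)/I(U;X)$. It suffices to find a channel whose $c(Y)$ exceeds that of both Z-channels with the same $I(X;Y)$.

For a Z-channel $Y\le X$ with mean $y$, Lemmas \ref{le:ratio} and \ref{le:ww} give $c(Y)=\log\bar y/\log\bar p$. So for either orientation, as $I(X;Y)\to0$,
$$\frac{c(Y)}{I(X;Y)}\to\frac1{\log p\,\log\bar p}<145 .$$
Now let $U$ and $Y$ be conditionally independent outputs of the binary channel that produces $1$ with probability $\varepsilon/(2p)$ when $X=1$, and $\varepsilon/(2\bar p)$ when $X=0$. Put $k=1/(4p\bar p)$. Both outputs have mean $\varepsilon$, and $\P(U=Y=1)=k\varepsilon^2$. As $\varepsilon\to0$,
$$I(U;X)=I(X;Y)\sim\tfrac\varepsilon2\log k,\qquad I(U;Y)\sim\varepsilon^2(k\log k-k+1).$$
Hence
$$\liminf_{\varepsilon\to0}\frac{c(Y)}{I(X;Y)}\ge\frac{4(k\log k-k+1)}{(\log k)^2}>148,$$
and any sufficiently small $\varepsilon$ gives the required channel.

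\begin{thebibliography}{99}

\bibitem{cov72} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, 1972.

\bibitem{elk12} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{mar79} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, 1979.

\bibitem{hll26} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.

\bibitem{jon09} V. Jog and C. Nair, ``An information inequality for the BSSC channel,'' arXiv:0901.1492, 2009.

\bibitem{gjnw13} Y. Geng, V. Jog, C. Nair, and Z. V. Wang, ``An information inequality and evaluation of Marton's inner bound for binary input broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013.

\bibitem{gna12} A. Gohari, C. Nair, and V. Anantharam, ``On Marton's inner bound for broadcast channels,'' arXiv:1202.0898, 2012.

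\bibitem{agn19} V. Anantharam, A. Gohari, and C. Nair, ``On the evaluation of Marton's inner bound for two-receiver broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.

\bibitem{ww75} H. S. Witsenhausen and A. D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, 1975.

\bibitem{dos22} M. Dikshtein, O. Ordentlich, and S. Shamai, ``The double-sided information bottleneck function,'' \emph{Entropy}, vol.~24, no.~9, 2022.

\bibitem{pic26} G. Pichler, ``Three conjectures on binary channels for the doubly symmetric binary source,'' arXiv:2609.27991, 2026.

\bibitem{agkn13} V. Anantharam, A. Gohari, S. Kamath, and C. Nair, ``On hypercontractivity and the mutual information between Boolean functions,'' in \emph{Proc. 51st Allerton Conference}, 2013, pp.~13--19.

\bibitem{guo26} Q. Guo, ``A sharp mutual information bound for binary pairs,'' arXiv:2611.02392, 2026.

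\bibitem{goa12} A. Gohari and V. Anantharam, ``Evaluation of Marton's inner bound for the general broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.

\end{thebibliography}

\end{document}
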